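# Bipartite equivalent and perfect instances of the weighted stable matching problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stable matchings of minimum or maximum weight in a general graph with strict, possibly incomplete preference lists, assuming that a stable matching exists. Farczadi and Guričanová showed how to decide whether some bipartite subgraph has the same stable matchings as the given instance, in which case this NP-hard problem becomes easy. We remove the restriction to subgraphs. We decide in polynomial time whether the stable matching polytope is affinely isomorphic to that of *any* bipartite instance, with any agents and preferences, and we construct such an instance when there is one. The same method decides whether the polytope is affinely isomorphic to a 0/1 polytope $\{z\ge 0: Az=b\}$ with $A$ totally unimodular. We then prove that the polytope is 2-level exactly when a conflict graph on the stable edges is perfect. These three conditions define strictly increasing classes, all strictly larger than the class of Farczadi and Guričanová, and the weighted problem is polynomial on each of them. Fixing the partners of a constant number of agents extends the largest class so that it also contains the instances of bounded crossing distance of Cheng and Rosenbaum.

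## 1 Introduction

An instance $(G,\prec)$ of the stable matching problem consists of a simple graph $G=(V,E)$, whose vertices are called agents, and a strict order $\prec_v$ on the edges $\delta(v)$ at each agent $v$. We write $e\prec_v f$ if $v$ prefers $e$ to $f$. An edge outside a matching *blocks* it if each of its ends is unmatched or prefers this edge to its matching edge. A matching without blocking edges is *stable*. The *weighted stable matching problem* (wSMP) asks for a stable matching of minimum or maximum total weight, for given rational edge weights. This is linear optimization over the *stable matching polytope* $SM(G,\prec)$, the convex hull of the incidence vectors of the stable matchings.

Bipartite instances always have a stable matching [15], and a short linear description of their polytope is known [24, 30]. For general graphs, existence can be tested in polynomial time [21], but wSMP is NP-hard [12]. **Throughout the paper, every instance is assumed to have a stable matching.**

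Farczadi and Guričanová [11] call an instance *bipartite reducible* if a bipartite subgraph, with the inherited preferences, has the same stable matchings. They recognize these instances by deleting edges, and so solve wSMP on them. When their procedure fails, no other choice of deletions succeeds. This leaves open whether the instance can be made bipartite by changing the preferences or the agents.

### 1.1 Our contribution and results

We call $(G,\prec)$ *bipartite equivalent* if $SM(G,\prec)$ is affinely isomorphic to the stable matching polytope of some bipartite instance. This means that the stable matchings of the two instances are in bijection, and that every weight function on either side is, up to an additive constant, a weight function on the other. We call $(G,\prec)$ *unimodular* if $SM(G,\prec)$ is affinely isomorphic to a 0/1 polytope $\{z\ge0:Az=b\}$ with $A$ totally unimodular. Neither definition limits the size of the other object. Our main result is that both properties can be decided constructively.

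**Result 1.** *In polynomial time, one can construct a bipartite instance and an affine isomorphism between its stable matching polytope and $SM(G,\prec)$, or conclude that $(G,\prec)$ is not bipartite equivalent. Likewise, one can construct a totally unimodular system as above, or conclude that $(G,\prec)$ is not unimodular.*

The relaxation in [11] records which edges lie in some stable matching. We also record which *pairs* of edges do. The *conflict graph* has a vertex for each edge that lies in a stable matching, and two such edges are adjacent if no stable matching contains both. An instance is *perfect* if its conflict graph is perfect. A polytope is *2-level* if each facet has a defining inequality whose slack is 0 or 1 at every vertex.

**Result 2.** *An instance is perfect if and only if the nonnegativity constraints, the degree equations and the clique inequalities of the conflict graph describe $SM(G,\prec)$. This happens if and only if $SM(G,\prec)$ is 2-level.*

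All inequalities in the relaxations of [4, 11] have slack 0 or 1 on stable matchings. Result 2 therefore marks the exact limit of such relaxations.

Call an instance *$k$-perfect* if there are at most $k$ agents such that the conflict graph becomes perfect however their partners are fixed (Definition 5).

**Result 3.** *For each fixed $k$, one can recognize $k$-perfect instances and solve wSMP on them in polynomial time. They include all perfect instances and all instances of crossing distance at most $k$. Moreover,*
$$\text{bipartite reducible}\ \subsetneq\ \text{bipartite equivalent}\ \subsetneq\ \text{unimodular}\ \subsetneq\ \text{perfect},$$
*and the crossing distance is unbounded already on bipartite equivalent instances.*

### 1.2 Related work

Chen, Ding, Hu and Zang [4] proved that the standard relaxation is integral exactly when the first phase of Irving's algorithm leaves a bipartite graph. Farczadi and Guričanová [11] enlarged this class to the bipartite reducible instances. Recently, Cheng and Rosenbaum [6] introduced the minimum crossing distance, which measures how far the rotation poset is from that of a bipartite instance. They solve wSMP in time $2^{O(k)}|V|^{O(1)}$ at distance $k$. Our class is strictly larger for every $k$, but our running time has $k$ in the exponent of $|V|$, so their algorithm remains faster on their class.

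For bipartite instances, Irving and Leather [22] showed that every finite poset is a rotation poset. Aprile, Cevallos and Faenza [2] showed that the stable matching polytope is affinely isomorphic to the order polytope of the rotation poset, and hence is 2-level. Fleiner, Frank and Király [13] treat bipartite stable matchings as maximum antichains of an order on the stable edges, and Lemma 7 below extends that order. The closest precedent for Result 1 that we know is the theorem of Hibi and Li [20] on when the chain polytope and the order polytope of a poset are equivalent.

In general graphs, stable matchings are closed under medians [28], form a median graph [5], and can be encoded by a 2-SAT formula [12, 19]. Lemmas 2–4 are standard facts about median structures (see [29]), which we prove for completeness.

Johnson and Padberg [23] conjectured, and Sewell [26] and others proved, that clique inequalities describe the polytope of a transitively closed 2-SAT system exactly when its underlying graph is perfect. Tamura [27] showed how to optimize over such systems. Applied to the 2-SAT encoding, these results give a perfection criterion and an algorithm in rotation variables, although we know of no place where this was done. The first equivalence of Result 2 and our algorithm for perfect instances are their counterparts in edge variables, with direct proofs. The second equivalence extends the fact that a stable set polytope is 2-level exactly when the graph is perfect [17].

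## 2 Preliminaries

Let $\mathcal M$ be the set of stable matchings, and let $\mathcal M_e$ be the set of those containing the edge $e$. As in [11], $E_M$ denotes the set of *stable edges*, those with $\mathcal M_e\ne\emptyset$. Put $D(v)=\delta(v)\cap E_M$, and let $M(v)$ be the edge of $M$ at $v$. We regard $SM(G,\prec)$ as a subset of $\mathbb R^{E_M}$ and write $\chi^M$ for the incidence vector of $M$.

Let $\phi(e)$ consist of $e$ and the edges that an end of $e$ prefers to $e$. The relaxation studied in [11] is
$$\overline{FSM}(G,\prec)=\{x\in\mathbb R^{E_M}_{\ge0}:\ x(D(v))\le1\ \ \forall v\in V,\quad x(\phi(e)\cap E_M)\ge1\ \ \forall e\in E\}.$$
We state their main theorem for comparison only.

**Theorem 1 (Farczadi and Guričanová [11]).** *Suppose that the stable matchings cover every agent. Then $\overline{FSM}(G,\prec)$ is integral exactly when $(G,\prec)$ is bipartite reducible, and this can be tested in polynomial time.*

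We use the following known properties of stable matchings.

**Lemma 1.**

1. *[1] All stable matchings cover the same set $V^1$ of agents.*
2. *[1] If $M\in\mathcal M$ and $e\in E_M\setminus M$, then exactly one end of $e$ prefers its edge in $M$ to $e$.*
3. *[28] For $M,N,L\in\mathcal M$, giving each $v\in V^1$ the median of $M(v),N(v),L(v)$ yields a stable matching $\operatorname{med}(M,N,L)$.*
4. *[14] One can test in polynomial time whether given edges lie in a common stable matching.*
5. *[19] If $G$ is bipartite, there are $M^-,M^+\in\mathcal M$ such that each $v\in V^1$ has its best stable edge in one of them and its worst in the other.*

The *order polytope* of a finite poset is the convex hull of the incidence vectors of its upward closed subsets.

**Theorem 2 ([22] and [2]).** *Given a finite poset, one can construct in polynomial time a bipartite instance having it as rotation poset. The correspondence between closed sets of rotations and stable matchings extends to an explicit affine isomorphism between the order polytope and the stable matching polytope.*

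For a graph $Q$, let $\mathrm{STAB}(Q)$ be the convex hull of the incidence vectors of its independent sets. Let $\mathrm{QSTAB}(Q)$ be the set of nonnegative vectors with sum at most 1 on every clique. A *comparability graph* is a graph that has a transitive orientation.

**Theorem 3.** *A graph $Q$ is perfect if and only if $\mathrm{STAB}(Q)=\mathrm{QSTAB}(Q)$ [9]. Perfection can be tested in polynomial time [7, 8], and a maximum-weight independent set of a perfect graph can be found in polynomial time [18]. Comparability graphs are perfect, and they can be recognized and transitively oriented in polynomial time [16].*

Finally, a linear subspace of $\mathbb R^m$ is *regular* if it is the kernel of a totally unimodular matrix, or equivalently the row space of one. Regularity is preserved by coordinate projections and by intersections with coordinate hyperplanes. The row space of $[I\mid B]$ is regular exactly when $B$ is totally unimodular, which can be tested in polynomial time. See [25, Chapters 19–20].

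## 3 Identifying atoms

An affine isomorphism need not preserve agents, edges or preferences. We therefore look for objects that depend only on the polytope and can still be computed from the preference lists. A small instance shows what is needed.

**Example 1.** Let $G$ be the prism with triangles $a_1a_2a_3$ and $b_1b_2b_3$ and rungs $a_ib_i$. With indices modulo 3, the lists are, best first,
$$a_i:\ a_{i+1},\ b_i,\ a_{i-1}\qquad\qquad b_i:\ b_{i-1},\ a_i,\ b_{i+1}.$$
The prism has four perfect matchings: the set $M_0$ of rungs, and $M_i=\{a_ib_i,\ a_{i+1}a_{i+2},\ b_{i+1}b_{i+2}\}$ for $i=1,2,3$. A triangle edge is the last choice of one of its ends, so it blocks none of them. A rung outside $M_i$ has an end with its first choice in $M_i$. Hence all four matchings are stable, and by Lemma 1(1) there are no others.

Every edge is stable, so the instance is not bipartite reducible. Yet its polytope is a tetrahedron, the order polytope of a three-element chain, so the instance is bipartite equivalent. The slacks of the four facets are the indicators of the sets $\{M_i\}$. The set $\{M_0\}$ is not of the form $\mathcal M_e$. It appears only when we refine the sets $\mathcal M_{a_ib_i}=\{M_0,M_i\}$.

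**Definition 1.** A set $R\subseteq\mathcal M$ is *affine* if its indicator $1_R(M)$ is an affine function of $\chi^M$. An *atom* is an inclusion-minimal nonempty affine set.

An affine isomorphism between two stable matching polytopes maps atoms to atoms. We will find atoms by cutting preference lists.

**Definition 2.** Let $v\in V^1$, and let $S$ be a nonempty proper initial or final segment of $D(v)$ in the order $\prec_v$. The set $A=\{M\in\mathcal M: M(v)\in S\}$ is a *half*. So is its complement $A^c$, and the pair $\{A,A^c\}$ is a *split*. Two halves $A,B$, or their splits, *cross* if $A\cap B$, $A\cap B^c$, $A^c\cap B$ and $A^c\cap B^c$ are all nonempty. A *cell* is a nonempty set $\mathcal M\setminus(A_1\cup\dots\cup A_p)$, where $p\ge0$ and the $A_i$ are pairwise disjoint halves.

Halves are subsets of $\mathcal M$, so different agents may define the same half. Let $d\le2|E|$ be the number of splits, and choose one half from each split, say $H_1,\dots,H_d$.

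Halves and cells are affine. Each $\mathcal M_e$ with $e\in D(v)$ is a cell, since
$$1_{\mathcal M_e}=1-1_{\{M:\,M(v)\prec_v e\}}-1_{\{M:\,e\prec_v M(v)\}}\tag{1}$$
and each of the two sets on the right is a half or is empty. In particular, every affine function of $\chi^M$ is an affine function of $1_{H_1}(M),\dots,1_{H_d}(M)$.

Call $K\subseteq\mathcal M$ *convex* if $\operatorname{med}(M,N,L)\in K$ for all $M,N\in K$ and $L\in\mathcal M$. Halves are convex, and so are intersections of convex sets. Hence cells are convex. The next three lemmas are proved in the Appendix.

**Lemma 2 (Helly property).** *Nonempty convex sets that intersect pairwise have a common member.*

**Lemma 3.** *Let $A$ and $B$ be halves that are equal or cross. There are $M\in A\cap B$ and $N\in A^c\cap B^c$ that are separated by no split other than those of $A$ and $B$.*

A family $\mathcal T$ of splits partitions $\mathcal M$ into *classes*, where two matchings are in the same class if no split of $\mathcal T$ separates them. The family is *cross-free* if no two of its splits cross.

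**Lemma 4.** *A cross-free family $\mathcal T$ has at most $|\mathcal T|+1$ classes. Each class is a cell, and can be written as $\mathcal M\setminus(A_1\cup\dots\cup A_p)$ with pairwise disjoint halves $A_i$ such that every split of $\mathcal T$ has a side contained in some $A_i$.*

The following two lemmas connect the preference lists to the polytope.

**Lemma 5.** *Every affine set is a disjoint union of cells. In particular, every atom is a cell.*

*Proof.* Let $R$ be affine, and write $1_R=c_0+\sum_i c_i1_{H_i}$. By Lemma 3 with $A=B=H_i$, the coefficient $c_i$ is a difference of two values of $1_R$. Thus $c_i\in\{0,1,-1\}$.

Suppose that $H_i$ and $H_j$ cross and $c_ic_j\ne0$. Let $A=H_i$ if $c_i=1$ and $A=H_i^c$ otherwise, and define $B$ from $H_j$ in the same way. Lemma 3 gives $M,N$ with $1_R(M)-1_R(N)=2$, which is impossible.

So the splits with nonzero coefficients form a cross-free family. The set $R$ is a union of its classes, and these are cells by Lemma 4. ∎

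**Lemma 6.** *Every class of an inclusion-maximal cross-free family $\mathcal T$ is an atom.*

*Proof.* Write the class as $R=\mathcal M\setminus\bigcup_iA_i$, as in Lemma 4. It is nonempty and affine. If it is not an atom, then by Lemma 5 it properly contains a cell $R'=\mathcal M\setminus\bigcup_jB_j$. One of the disjoint halves $B_j$, call it $B$, meets $R$.

For each $i$, the convex sets $A_i,B_1^c,B_2^c,\dots$ have no common member, while all the $B_j^c$ contain $R'$. By Lemma 2, $A_i\subseteq B_j$ for some $j$. Hence $A_i\subseteq B$ or $A_i\subseteq B^c$.

Every split of $\mathcal T$ has a side inside some $A_i$, so none crosses $\{B,B^c\}$. By maximality, $\{B,B^c\}\in\mathcal T$. But this split separates $R\cap B$ from $R'$, although both lie in the class $R$. ∎

### 3.1 Algorithm

**Definition 3.** The *disjointness graph* of an indexed family of nonempty sets joins two indices when their sets are disjoint. The *conflict graph* $C$ is the disjointness graph of $(\mathcal M_e)_{e\in E_M}$.

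There may be exponentially many atoms. A polynomial selection of them will be enough.

**Algorithm 1.** Given $(G,\prec)$:

1. Compute $E_M$, the graph $C$, and the list of splits.
2. For every cross-free family of at most two splits:
   - extend it greedily to a maximal cross-free family;
   - record the partition of $\mathcal M$ into the classes of that family.
3. Return the partitions $\mathcal P_1,\dots,\mathcal P_t$ and the set $\mathcal A=\mathcal P_1\cup\dots\cup\mathcal P_t$.

Each class is stored as an intersection of halves, so $\mathcal M$ is never listed. Lemma 1(4) gives $E_M$ and $C$. Every half is a union of sets $\mathcal M_e$, so $C$ tells us which pairs of halves meet. By Lemma 2 we can then test whether an intersection of halves is empty, and hence whether two such intersections are disjoint, nested or equal. The proof of Lemma 4 lists the classes. Thus the algorithm takes polynomial time.

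Whatever greedy choices are made, the output has the following properties.

- **(P1)** $\mathcal A$ consists of at most $(d+1)^3$ atoms, by Lemmas 4 and 6.
- **(P2)** Any two disjoint halves are unions of classes of a common partition $\mathcal P_j$, because their splits do not cross.
- **(P3)** For each $e\in E_M$, the set $\mathcal M_e$ is a union of classes of some $\mathcal P_j$, by (1) and (P2).

## 4 Characterizing bipartite equivalent instances

This section proves Result 1, beginning with our main theorem.

**Theorem 4.** *Let $\mathcal A$ be any output of Algorithm 1. The following conditions are equivalent.*

1. *$(G,\prec)$ is bipartite equivalent.*
2. *The disjointness graph of all atoms is a comparability graph.*
3. *The disjointness graph of $\mathcal A$ is a comparability graph.*
4. *$SM(G,\prec)$ is affinely isomorphic to an order polytope.*

*They can be tested in polynomial time. When they hold, a bipartite instance and an affine isomorphism between the two polytopes can be constructed in polynomial time.*

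### 4.1 Ordering the cells

We state the next lemma for an arbitrary convex set, since Section 6 needs it in that form.

**Lemma 7.** *Let $K$ be convex. Suppose that $M^-,M^+\in K$ are separated by every split that separates two members of $K$. For any indexed family of cells that meet $K$, the disjointness graph of their intersections with $K$ is a comparability graph.*

*Proof.* Let $R=\mathcal M\setminus\bigcup_iA_i$ be a cell that meets $K$. If $A_i$ meets $K$, then it separates two members of $K$, so it contains exactly one of $M^-,M^+$. The $A_i$ are disjoint. We therefore have a partition
$$K=R^-\ \dot\cup\ (R\cap K)\ \dot\cup\ R^+,$$
where $R^\pm$ is the intersection of $K$ with the half $A_i$ containing $M^\pm$, or is empty if there is no such half. The sets $K\setminus R^-$ and $K\setminus R^+$ are convex, and they contain $M^+$ and $M^-$, respectively.

For cells $R,S$ of the family, put $R<S$ if $K\setminus R^+\subseteq S^-$. This implies $R\cap S\cap K=\emptyset$, so the relation is irreflexive. It is transitive, because $R<S<T$ gives
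$$K\setminus R^+\subseteq S^-\subseteq K\setminus S^+\subseteq T^-.$$

Now suppose that $R\cap S\cap K=\emptyset$. By Lemma 2, two of the sets
$$K\setminus R^-,\quad K\setminus R^+,\quad K\setminus S^-,\quad K\setminus S^+$$
are disjoint. The first two share $R\cap K$, and the last two share $S\cap K$. The first and third share $M^+$, and the second and fourth share $M^-$. The two remaining possibilities say that $R<S$ or $S<R$. ∎

### 4.2 Proof of Theorem 4

$(1)\Rightarrow(2)$. An affine isomorphism preserves atoms and their disjointness, so we may assume that $G$ itself is bipartite. Every split separates the two matchings of Lemma 1(5). Atoms are cells by Lemma 5, so Lemma 7 applies with $K=\mathcal M$.

$(2)\Rightarrow(3)$. By (P1), the graph in (3) is an induced subgraph of the graph in (2).

$(3)\Rightarrow(4)$. We adapt Dilworth's argument that maximum antichains form a lattice [10], and then Birkhoff's representation of rings of sets [3].

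Let $<$ be a transitive orientation of the disjointness graph of $\mathcal A$. Each partition $\mathcal P_j$ is a chain. For $M\in\mathcal M$, let $r_j(M)$ be the position in this chain of the class containing $M$. By (P3), the vector $r(M)$ determines $M$. By Lemma 2, a choice of one class from each $\mathcal P_j$ comes from a stable matching exactly when no two chosen classes satisfy $P<Q$.

*Claim. The set $r(\mathcal M)$ is closed under coordinatewise minimum and maximum.*

Take $M,N\in\mathcal M$, and choose in each chain the lower of their two classes. Suppose that two chosen classes satisfy $P<Q$, where, say, $M\in P$. Let $Q'$ be the class of $M$ in the chain from which $Q$ was chosen. Then $P<Q\le Q'$, so $P$ and $Q'$ are disjoint. But both contain $M$, a contradiction. The argument for the maximum is symmetric. This proves the claim, and lets us speak of minima and maxima of stable matchings.

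Let $\mathcal U$ be the family of distinct sets $\{M:r_j(M)\ge i\}$ with $1\le j\le t$ and $2\le i\le|\mathcal P_j|$, ordered by inclusion. They are nonempty proper subsets of $\mathcal M$. Put
$$I(M)=\{U\in\mathcal U:M\in U\}.$$
The set $I(M)$ is upward closed and determines $M$. The map $I$ turns minima into intersections and maxima into unions.

Every upward closed set arises in this way. The minimum of all stable matchings is mapped to $\emptyset$. For $U\in\mathcal U$, the minimum of the members of $U$ is mapped to $\{U'\in\mathcal U:U\subseteq U'\}$. Every other upward closed set is a union of such sets.

Each $U\in\mathcal U$ is a disjoint union of cells, so $\chi^{I(M)}$ is an affine function of $\chi^M$. Conversely, the indicator of a class is the difference of the indicators of two sets in $\mathcal U\cup\{\emptyset,\mathcal M\}$. By (P3), $\chi^M$ is therefore an affine function of $\chi^{I(M)}$. These two affine maps are mutually inverse on the vertices, and hence on the polytopes. So $SM(G,\prec)$ is affinely isomorphic to the order polytope of $\mathcal U$.

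$(4)\Rightarrow(1)$. This is Theorem 2. For the empty poset, take a single edge.

For the algorithmic statement, run Algorithm 1 and test (3) by Theorem 3. The order on $\mathcal U$ is computable, since $U\subseteq U'$ holds exactly when every class forming $U$ is disjoint from every class forming the complement of $U'$. The affine maps above are explicit, and Theorem 2 supplies the bipartite instance. ∎

### 4.3 Totally unimodular descriptions

The same atoms also detect unimodularity. Each indicator $1_R$ with $R\in\mathcal A$ extends uniquely to an affine function on the affine hull of $SM(G,\prec)$. Together these functions define an affine map $\psi$ into $\mathbb R^{\mathcal A}$, which is injective by (P3). Let $Z$ be its image, and let $L$ be the linear space parallel to $Z$.

**Theorem 5.** *The instance is unimodular if and only if $L$ is regular. In that case $\psi(SM(G,\prec))=\{z\in Z:z\ge0\}$. The condition can be tested, and a totally unimodular system for $Z$ found, in polynomial time.*

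*Proof.* We may assume that $|\mathcal M|\ge2$, since otherwise $Z$ is a single point and all statements are clear.

Suppose that $SM(G,\prec)$ is affinely isomorphic to a 0/1 polytope $P=\{z\ge0:Az=b\}$ with $A$ totally unimodular. Identify $\mathcal M$ with the vertex set of $P$. The indicator of an atom $R$ extends to a nonnegative affine function on $P$. Its zero set is a proper, possibly empty, face, so it lies in a facet $P\cap\{z_j=0\}$. The vertices with $z_j=1$ form a nonempty affine subset of $R$, which must equal $R$.

Thus $\psi$, viewed on $P$, is a coordinate projection. The linear space parallel to the affine hull of $P$ is the intersection of $\ker A$ with some coordinate hyperplanes. It is regular, and so is its projection $L$.

Conversely, let $L$ be regular. Then $Z=\{z:Az=b\}$ with $A$ totally unimodular, and $b$ is integral because $Z$ contains a 0/1 point. On $Z$, the coordinates belonging to each $\mathcal P_j$ sum to 1. By the Hoffman–Kruskal theorem [25], $P=\{z\in Z:z\ge0\}$ is therefore a 0/1 polytope. It contains $\psi(SM(G,\prec))$.

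Let $z$ be a vertex of $P$. For a half $B$, let $y(B)$ be the value at $\psi^{-1}(z)$ of the affine extension of $1_B$. By (P2), we have $y(B)\in\{0,1\}$ and $y(B)+y(B^c)=1$, and no two disjoint halves both have value 1. By Lemma 2, some stable matching $M$ lies in all halves of value 1. So $y(B)=1_B(M)$ for every half $B$, and (1) gives $\psi^{-1}(z)=\chi^M$. Hence $P=\psi(SM(G,\prec))$, and the instance is unimodular.

It remains to compute $L$. By Lemma 3, the vectors $(1_{H_1}(M),\dots,1_{H_d}(M))$ affinely span $\mathbb R^d$. The descriptions of the cells express $\psi(\chi^M)$ as an explicit affine function of this vector, and $L$ is the image of its linear part. Gaussian elimination gives a row basis $[I\mid F]$ of $L$, up to the order of the coordinates. Test whether $F$ is totally unimodular, and if so take $A=[-F^{\mathsf T}\mid I]$. ∎

## 5 Characterizing perfect instances

We now return to the edge variables and prove Result 2.

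### 5.1 Modifying the polytope

By Lemma 2, a set of stable edges is independent in $C$ exactly when it is contained in a stable matching. All stable matchings have the same size. They are therefore precisely the maximal independent sets of $C$.

**Definition 4.** The *clique relaxation* is
$$CSM(G,\prec)=\{x\in\mathrm{QSTAB}(C):\ x(D(v))=1\ \ \forall v\in V^1\}.$$

Its integral points are the stable matchings. The next lemma, proved in the Appendix, says that it strengthens the relaxation of [11].

**Lemma 8.** $SM(G,\prec)\subseteq CSM(G,\prec)\subseteq\overline{FSM}(G,\prec)$.

In Example 1, the point with value $\frac12$ on both triangles lies in $\overline{FSM}(G,\prec)$. It is cut off here, since the edges of a triangle form a clique of $C$.

The polytope $CSM(G,\prec)$ is only a face of $\mathrm{QSTAB}(C)$, and for a general graph the integrality of one face does not imply perfection. The linear order of the preference lists gives more.

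**Lemma 9.** *For every $z\in\mathrm{QSTAB}(C)$ there is $x\in CSM(G,\prec)$ with $x\ge z$.*

*Proof.* Choose $x\ge z$ in $\mathrm{QSTAB}(C)$ with the largest coordinate sum. Then every stable edge lies in a clique of $x$-weight 1. Fix $v\in V^1$, list $D(v)$ as $e_1\prec_v\dots\prec_v e_r$, and let $K_i$ be such a clique containing $e_i$.

Let $f\in K_i\setminus\{e_i\}$. The convex sets $\mathcal M_f$, $\{M:M(v)\preceq_v e_i\}$ and $\{M:e_i\preceq_v M(v)\}$ have no common member, and the last two intersect. By Lemma 2, either $v$ does strictly better than $e_i$ throughout $\mathcal M_f$, or it does strictly worse throughout $\mathcal M_f$. Partition $K_i\setminus\{e_i\}$ accordingly into $B_i$ (better) and $W_i$ (worse). Then $B_1=W_r=\emptyset$.

An edge of $W_i$ forces $M(v)\in\{e_{i+1},\dots,e_r\}$, while an edge of $B_{i+1}$ forces $M(v)\in\{e_1,\dots,e_i\}$. So $W_i$ and $B_{i+1}$ are disjoint, and their union is a clique. Consequently
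$$r=\sum_{i=1}^r x(K_i)=x(D(v))+\sum_{i=1}^{r-1}x(W_i\cup B_{i+1})\le x(D(v))+r-1.$$
Since $D(v)$ is itself a clique, $x(D(v))=1$. ∎

### 5.2 Conditions for integrality

**Theorem 6.** *The following conditions are equivalent.*

1. *$C$ is perfect.*
2. *$CSM(G,\prec)=SM(G,\prec)$.*
3. *$SM(G,\prec)$ is 2-level.*

*Proof.* $(1)\Rightarrow(2)$. By Theorem 3, $CSM(G,\prec)$ is a face of $\mathrm{STAB}(C)$, so it is integral.

$(2)\Rightarrow(1)$. By Lemma 9, every point of $\mathrm{QSTAB}(C)$ lies below a point of $SM(G,\prec)\subseteq\mathrm{STAB}(C)$. The polytope $\mathrm{STAB}(C)$ is closed downward in the nonnegative orthant. Thus $\mathrm{QSTAB}(C)=\mathrm{STAB}(C)$, and $C$ is perfect.

$(2)\Rightarrow(3)$. Each facet is defined by a nonnegativity or clique inequality. These have slack 0 or 1 on stable matchings.

$(3)\Rightarrow(2)$. Let $x\in CSM(G,\prec)$. Suppose that segments $S_1,\dots,S_p$ define pairwise disjoint halves. Then the segments are disjoint and their union is a clique of $C$, so
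$$x(S_1)+\dots+x(S_p)\le1.\tag{2}$$
If $S$ and $S'$ define the same half, apply (2) to $S$ and the segment complementary to $S'$. This gives $x(S)\le x(S')$, and equality follows by symmetry. We may therefore put $y(A)=x(S)$ for any segment $S$ defining the half $A$. Note that $y(A^c)=1-y(A)$.

By Lemma 3, the vectors $(1_{H_i}(M))_{i\le d}$ affinely span $\mathbb R^d$. So there are real numbers $\lambda_M$, possibly negative, with sum 1 and with $\lambda(A)=y(A)$ for every half $A$. Here $\lambda(A)=\sum_{M\in A}\lambda_M$. By (1), $\lambda(\mathcal M_e)=x_e$ for every stable edge $e$. Thus $x=\sum_M\lambda_M\chi^M$ lies in the affine hull of $SM(G,\prec)$.

By (2), $\lambda(R)\ge0$ for every cell $R$. By Lemma 5, the same holds for every affine set. Now take a facet of $SM(G,\prec)$, with an affine slack function $s$ that is 0 or 1 at every vertex. The set $R=\{M:s(\chi^M)=1\}$ is affine, so $s(x)=\lambda(R)\ge0$. Hence $x\in SM(G,\prec)$. ∎

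## 6 Optimization and comparison of the classes

**Definition 5.** For an independent set $\sigma$ of $C$, let $C_\sigma$ be the subgraph induced by the vertices with no neighbor in $\sigma$. The instance is *$k$-perfect* if there is $X\subseteq V^1$ with $|X|\le k$ such that $C_\sigma$ is perfect for every set $\sigma=\{M(v):v\in X\}$ with $M\in\mathcal M$.

The 0-perfect instances are the perfect ones.

Fix $M_0\in\mathcal M$. A *crossing edge* is a pair of halves $A\subsetneq B$ with no half strictly between them and with $M_0\in B\setminus A$. The *crossing distance* is the minimum number of crossing edges over all choices of $M_0$. The Appendix checks that this is the minimum crossing distance of [6].

**Theorem 7.** *In time $|V|^{O(k)}$ times a polynomial in the input size, one can decide whether an instance is $k$-perfect and, if it is, solve wSMP. Every instance of crossing distance at most $k$ is $k$-perfect.*

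*Proof.* All stable matchings have the same size. After negating the weights if necessary and adding a constant, we may assume that they are positive and that we maximize.

Enumerate the sets $X$. For each one, enumerate the choices of one stable edge at every agent of $X$ that form an independent set $\sigma$. By Lemma 2, these are exactly the sets in Definition 5. Test each $C_\sigma$ for perfection. The maximal independent sets of $C_\sigma$ are the stable matchings containing $\sigma$. So, for a successful $X$, we compute a maximum-weight independent set of each $C_\sigma$ and return the best one. Theorem 3 gives the running time.

Now let $M_0$ have at most $k$ crossing edges. For each crossing edge $A\subsetneq B$, put into $X$ an agent that defines $A$. Fix $\sigma$ as in Definition 5, and let $K=\bigcap_{e\in\sigma}\mathcal M_e$, with $K=\mathcal M$ if $\sigma$ is empty. This set is nonempty and convex. Call a half *active* if both it and its complement meet $K$.

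We claim that any two active halves $A,A'$ that avoid $M_0$ intersect. Otherwise $A\subsetneq A'^c$, and a maximal chain of halves between these two contains a crossing edge $F\subsetneq F'$. Since $A\subseteq F$ and $A'\subseteq F^c$, the half $F$ is active. But $F$ is defined by an agent of $X$, whose partner is constant on $K$. This is a contradiction.

By Lemma 2, some $M^+\in K$ lies in all active halves that avoid $M_0$. The active halves containing $M_0$ also intersect pairwise, so some $M^-\in K$ lies in all of those. Thus $K$ satisfies the hypothesis of Lemma 7.

By Lemma 2 again, $C_\sigma$ is the disjointness graph of the nonempty sets $\mathcal M_e\cap K$. It is therefore a comparability graph, and so it is perfect. ∎

The last theorem completes Result 3.

**Theorem 8.** *The bipartite reducible, bipartite equivalent, unimodular and perfect instances form a strictly increasing sequence of classes. Bipartite equivalent instances have unbounded crossing distance.*

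*Proof.* The first inclusion is immediate, and it is strict by Example 1. An order polytope is described by $0\le y\le1$ and inequalities $y_p\le y_q$. This system is totally unimodular and has 0/1 slacks at the vertices, so adding slack variables gives the second inclusion, by Theorem 4. A 0/1 polytope $\{z\ge0:Az=b\}$ is 2-level, so Theorem 6 gives the third.

For the remaining statements we encode independent sets by stable matchings, in the manner of Feder [12]. Given a graph $Q$, form $G_Q$ as follows. For each vertex $i$ take a 4-cycle $a_ib_ic_id_i$, in which every agent ranks its successor first and its predecessor last. For each edge $ij$ of $Q$ add the edge $a_ia_j$, ranked anywhere between these two choices at both ends.

The perfect matchings of $G_Q$ are the matchings $M_I$ with $I\subseteq V(Q)$, where $M_I$ uses $b_ic_i,d_ia_i$ for $i\in I$ and $a_ib_i,c_id_i$ for $i\notin I$. A cycle edge is the last choice of one of its ends, so it blocks no $M_I$. The edge $a_ia_j$ blocks $M_I$ exactly when $i,j\in I$. By Lemma 1(1), the stable matchings are precisely the $M_I$ with $I$ independent. So $SM(G_Q,\prec)$ is affinely isomorphic to $\mathrm{STAB}(Q)$.

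The halves are the sets $A_i=\{M_I\in\mathcal M:i\in I\}$ and their complements. Each $A_i$ is an atom, because an affine function vanishing on the facet $z_i=0$ of $\mathrm{STAB}(Q)$ is a multiple of $z_i$. The disjointness graph of the $A_i$ is $Q$.

*Unimodular but not bipartite equivalent.* Let $Q$ be the line graph of $K_{n,n}$ with $n\ge4$. Then $\mathrm{STAB}(Q)$ is a bipartite matching polytope, and adding slack variables shows that $G_Q$ is unimodular. The vertices $(1,1),(1,2),(1,3),(2,1),(3,2),(4,3)$ induce a triangle with a pendant vertex at each corner. In a transitive orientation, the pendant neighbor of the middle vertex of the triangle would be adjacent to another corner. So $Q$ is not a comparability graph, and condition (2) of Theorem 4 fails.

*Perfect but not unimodular.* Let $Q$ be the complete $n$-partite graph with parts of size two. It is perfect, so $\mathrm{STAB}(Q)$ is 2-level and $G_Q$ is perfect. Each of the $2^n$ maximal cliques defines a facet. If $G_Q$ were unimodular, then Theorem 5 and (P1) would allow at most $(2n+1)^3$ facets. This fails for large $n$.

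*Crossing distance.* Let $Q=K_n$. Then $\mathrm{STAB}(Q)$ is a simplex, so $G_Q$ is bipartite equivalent. The only proper inclusions between halves are $A_i\subsetneq A_j^c$ with $i\ne j$. Such a pair is a crossing edge for $M_I$ exactly when $i,j\notin I$. Since $|I|\le1$, the crossing distance is $(n-1)(n-2)$. ∎

## Appendix

**Proof of Lemma 1(3).** We include the argument to cover incomplete lists. Let $e=uv$ be a stable edge. By part (2), every stable matching either contains $e$, or gives one of $u,v$ a better edge and the other a worse edge. So the median at $u$ is $e$ exactly when the median at $v$ is $e$, and the medians form a matching. If an edge blocked this matching, each of its ends would prefer it to its situation in at least two of $M,N,L$. The edge would then block one of these three. ∎

**Proof of Lemma 2.** We use induction on the number $p$ of sets, the case $p\le2$ being clear. For $i=1,2,3$, choose $M_i$ in all the sets except possibly the $i$th. Every set contains at least two of $M_1,M_2,M_3$, so it contains their median. ∎

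**Proof of Lemma 3.** Choose $M\in A\cap B$ and $N\in A^c\cap B^c$ separated by as few splits as possible. Let $F$ be a half with $M\in F$ and $N\notin F$.

Suppose that there is $L\in A\cap B\cap F^c$, and put $M'=\operatorname{med}(M,N,L)$. By convexity, $M'\in A\cap B\cap F^c$, and every half containing both $M$ and $N$ contains $M'$. So fewer splits separate $M'$ from $N$ than separate $M$ from $N$, a contradiction.

Hence $A\cap B\cap F^c=\emptyset$, and Lemma 2 gives $A\subseteq F$ or $B\subseteq F$. Exchanging the roles of $M$ and $N$ gives $F\subseteq A$ or $F\subseteq B$. Crossing halves are not nested, so $F\in\{A,B\}$. ∎

**Proof of Lemma 4.** Fix $M\in\mathcal M$, and take from each split of $\mathcal T$ the side that avoids $M$. Two such sides do not cross, and their complements share $M$. They are therefore nested or disjoint. Let $A_1,\dots,A_p$ be the maximal ones. They are pairwise disjoint, every chosen side lies in one of them, and the class of $M$ is $\mathcal M\setminus\bigcup_iA_i$.

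To list all classes, keep one $M$ fixed and add $\mathcal M$ to the family of chosen sides. The class of any matching is determined by the smallest member of this family that contains it. The class is that member with its maximal proper submembers removed. So there are at most $|\mathcal T|+1$ classes. ∎

**Proof of Lemma 8.** The first inclusion is clear. Let $x\in CSM(G,\prec)$, extended by zero outside $E_M$, and let $e=uv\in E$.

If $v\notin V^1$, then stability forces $u\in V^1$ and $D(u)\subseteq\phi(e)$, so $x(\phi(e))\ge1$. The case $u\notin V^1$ is symmetric.

If $u,v\in V^1$, let $K$ consist of the stable edges at $u$ or $v$ that are worse than $e$ for that agent, together with $e$ if it is stable. Two members of $K$ either share an agent, or make $e$ block every matching that contains both. So $K$ is a clique of $C$. The degree equations at $u$ and $v$ give $x(\phi(e))=2-x(K)\ge1$. ∎

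**Halves and rotations.** We check that our crossing distance agrees with that of [6]. We use the following facts from [19, Chapter 4]; see also [6, Section 3].

- The non-singular rotations form a poset and come in dual pairs $\rho,\bar\rho$. Dual rotations are incomparable, and $\tau\le\rho$ holds exactly when $\bar\rho\le\bar\tau$.
- Stable matchings $M$ correspond bijectively to the downward closed sets $S_M$ that contain exactly one rotation of each pair.
- If $(x_0,y_0)$ is a pair of $\rho$, then eliminating $\rho$ leaves $x_0$ only partners worse than $y_0$. Eliminating $\bar\rho$ leaves $x_0$ only partners at least as good as $y_0$.

The distance in [6] is the minimum, over $M_0$, of the number of Hasse diagram edges with exactly one end in $S_{M_0}$.

Every downward closed set without a dual pair extends to some $S_M$. Indeed, if it contains neither $\tau$ nor $\bar\tau$, then adding $\tau$ and its predecessors creates no dual pair.

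Put $A_\rho=\{M:\rho\in S_M\}$. By the extension property and the third fact, $A_\rho$ is a half with complement $A_{\bar\rho}$. These halves separate any two stable matchings. By Lemma 3, each split is the only one separating some two matchings, so every half is of the form $A_\rho$.

If $\tau\le\rho$, then $A_\rho\subseteq A_\tau$. If $\tau\not\le\rho$, then the downward closure of $\{\rho,\bar\tau\}$ has no dual pair, so $A_\rho\not\subseteq A_\tau$. Hence $\rho\mapsto A_\rho$ is an isomorphism onto the halves ordered by reverse inclusion. It maps the Hasse diagram edges with exactly one end in $S_{M_0}$ to our crossing edges. ∎
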